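# How Much Can Matrix Weights Improve a Robust M-Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When efficiency and gross-error sensitivity are measured in different metrics $Q$ and $B$, the optimal bounded-influence estimator of Peracchi (1988) applies a matrix weight to the likelihood score. We find its largest possible advantage over scalar weights, across regular models with two or more parameters. Let $\kappa$ be the ratio of the extreme eigenvalues of $B^{-1}Q$. The Hampel–Krasker estimator, with its sensitivity bound relaxed by a factor $\lambda\ge1$, has asymptotic mean square error at most $\cosh^2[(\frac12\ln\kappa-\operatorname{arcosh}\lambda)_+]$ times that of Peracchi's estimator. Gaussian regression examples show that no scalar weighting scheme, and no estimator chosen without knowing the orientation of $Q$, can guarantee a smaller factor whenever this one exceeds one. Extensions cover arbitrary norms, partitioned parameters, and single coefficients under information-standardized sensitivity.

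JEL No. C13

Keywords: M-estimators, Influence function, Matrix weights, Kantorovich inequality.

## 1. Introduction

An optimal B-robust estimator has the smallest asymptotic mean square error (MSE) among estimators whose influence function (IF) obeys a given bound. For a single parameter, Hampel (1968) obtained it by clipping an affine function of the likelihood score. For several parameters two metrics are needed, a matrix $Q$ for the MSE and a matrix $B$ for the bound. If the two are proportional, each observation again receives one scalar weight [Hampel (1978), Krasker (1980), Hampel et al. (1986)]. We call this solution the Hampel–Krasker estimator.

Peracchi (1988) solved the problem for arbitrary $Q$ and $B$. His solution gives each observation a matrix of weights. It requires a further implicit equation at each downweighted observation, and it must be recomputed whenever $Q$ changes. He also treated separate bounds on subsets of the parameters, which lead to one weight per subset. These estimators cannot be improved within their own optimization problems. What remains open is how large an improvement they can represent, and whether a better designed scalar weight could always do nearly as well.

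Later work has clarified related questions. Rieder (1994, Section 5.5) gave a rigorous theory of existence and characterization for a common metric. Ruckdeschel and Rieder (2004) showed that the same scalar-weighted family remains optimal for general convex monotone combinations of bias and variance. Rieder, Kohl and Ruckdeschel (2008) studied the worst-case loss from misjudging the amount of contamination, and our question is the analogue of theirs for the efficiency criterion. It is also known that in general no bounded-influence estimator is best for every $Q$ [see Krasker and Welsch (1982) and Ruppert (1985) for self-standardized sensitivity, and Hampel et al. (1986, Section 4.3)]. These results do not measure the advantage of matrix weights. We know of no earlier bound on it beyond the factor $\kappa$ that follows from comparing the two norms, where $\kappa$ is the ratio of the extreme eigenvalues of $B^{-1}Q$.

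In this paper we determine the worst case exactly. Allow a scalar-weighted estimator $\lambda$ times the sensitivity bound and $r^2$ times the MSE of Peracchi's estimator, where $\lambda,r\ge1$. With at least two parameters, the Hampel–Krasker estimator meets these requirements in every regular model if

$$
\bigl(\lambda+\sqrt{\lambda^2-1}\bigr)\bigl(r+\sqrt{r^2-1}\bigr)\ \ge\ \sqrt\kappa . \tag{1}
$$

If (1) fails, there is a Gaussian linear regression model in which no scalar-weighted estimator meets them, whatever its weight function and centering. Thus at equal sensitivity matrix weights can divide the MSE by up to $(1+\kappa)^2/(4\kappa)$. Their advantage is certain to disappear once the competitor's bound is multiplied by $(1+\kappa)/(2\sqrt\kappa)$.

The first of these constants is Kantorovich's. It is familiar from the comparison of ordinary and generalized least squares [Watson (1955); see also Bloomfield and Watson (1975)], and at $\lambda=1$ our upper bound carries that classical argument from a linear space to a convex set. The remainder of the frontier (1) rests on a comparison inequality between different sensitivity bounds. The lower bounds rest on a construction that controls all scalar weights simultaneously.

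Section 2 describes the estimators to be compared. Section 3 derives the comparison inequality. Section 4 establishes (1) and its sharpness. Section 5 considers other norms and singular criteria, and Section 6 concludes. Proofs not given in the text are in the Appendix.

We write $\|x\|$ for the Euclidean norm and $\|x\|_B=(x'Bx)^{1/2}$ for a symmetric positive definite (p.d.) matrix $B$. The dual of a norm $N$ is $N^*(z)=\max\{z'x:N(x)\le1\}$. The relation $V_1\preceq V_2$ means that $V_2-V_1$ is positive semi-definite. Finally, $t_+=\max\{t,0\}$, $E[X;S]=E[X1_S]$, and $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$.

## 2. The statistical model and the class of scalar-weighted estimators

Consider a regular parametric model at a fixed value of its $p$-dimensional parameter $\theta$. All that we require is that the likelihood score $s$ have mean zero and a finite p.d. variance $J$. The admissible influence functions form the set

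$$
\Psi=\{\psi\in L^2:\ E\psi=0,\ \ E\psi s'=I_p\}.
$$

As in problem (10)–(13) of Peracchi (1988), we compare estimators through their IFs [1]. The asymptotic variance of $\psi$ is $V(\psi)=E\psi\psi'$, and its asymptotic MSE is $R_Q(\psi)=\operatorname{trace}[QV(\psi)]$. The maximum likelihood (ML) estimator has IF $\ell=J^{-1}s$.

For a norm $N$ on $\mathbb R^p$, put

$$
\Psi_N(\gamma)=\{\psi\in\Psi:\ N(\psi)\le\gamma\ \text{a.s.}\},\qquad
m_N(Q,\gamma)=\min_{\psi\in\Psi_N(\gamma)}R_Q(\psi).
$$

The bound $\gamma$ is called feasible if $\Psi_N(\gamma)$ is not empty. This set is closed and convex, so for feasible $\gamma$ and p.d. $Q$ the minimum is attained at a unique point. When $N=\|\cdot\|_B$ we write $\Psi_B(\gamma)$ and $m_B(Q,\gamma)$.

Provided that the Lagrange multipliers exist, Peracchi's Proposition 1 gives the minimizer over $\Psi_B(\gamma)$ in the form $[I_p+\mu\,Q^{-1}B]^{-1}(As-a)$, where $\mu\ge0$ is a function of the observation. We compare it with the following class.

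DEFINITION 1: An element $\psi$ of $\Psi$ is *scalar-weighted* if $\psi=w\,(As-a)$ for some matrix $A$, some vector $a$ and some measurable scalar function $w\ge0$ of the observation. It is *clipped at level $b$* in the norm $N$ if, in addition,

$$
w=\min\{1,\ b/N(As-a)\}.
$$

No other restriction is placed on a scalar weight. The class contains the estimators of Peracchi's Proposition 3 for every choice of metric. In regression with symmetric errors it also contains the Krasker–Welsch and the usual Mallows-type estimators.

DEFINITION 2: For a feasible $\gamma$, the *Hampel–Krasker* IF $\psi_\gamma$ is the minimizer of $R_B$ over $\Psi_B(\gamma)$.

Notice that $\psi_\gamma$ does not depend on $Q$. It is known to be clipped at level $\gamma$ whenever some smaller bound is feasible, a fact that also follows from Proposition 1 below.

A non-singular linear reparameterization replaces $\psi$ by $T\psi$ and $s$ by $T'^{-1}s$. If the metrics are transformed accordingly, all the above notions are preserved. We use this freely to choose convenient coordinates.

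## 3. A comparison inequality and related concepts

We need two measures of the disagreement between metrics.

DEFINITION 3: For p.d. matrices $B$ and $F$, let $d(B,F)$ be one half of the logarithm of the ratio of the extreme eigenvalues of $B^{-1}F$. For a norm $N$, let

$$
c(N,F)=\max_{x\ne0}\ \frac{N(x)\,N^*(Fx)}{x'Fx}.
$$

The function $d$ is symmetric. The number $c(N,F)\ge1$ is the largest operator norm, with respect to $N$, of an $F$-orthogonal projection onto a line.

The inequality of Kantorovich (1948) states that $EZ\cdot EZ^{-1}\le(1+\kappa)^2/(4\kappa)$ for any random variable $Z$ with values in an interval $[z,\kappa z]$, $z>0$. Let $\delta$ be a square integrable random vector. Apply the inequality to the eigenvalues of $F^{-1/2}QF^{-1/2}$, with probabilities proportional to the second moments of the corresponding components of $F^{1/2}\delta$. This gives

$$
E\,\delta'Q\delta\ \cdot\ E\,\delta'FQ^{-1}F\delta\ \le\ \cosh^2 d(F,Q)\ (E\,\delta'F\delta)^2. \tag{2}
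$$

Taking $\delta$ constant, with $B$ in place of $Q$, we get

$$
c(\|\cdot\|_B,F)\le\cosh d(B,F). \tag{3}
$$

Now let $\varphi\in\Psi_N(\gamma)$, and let $\psi\in\Psi$ be obtained by clipping $h=As-a$ at level $\lambda\gamma$, where $\lambda\ge c(N,F)$. Both functions belong to $\Psi$, so their difference is orthogonal to every affine function of $s$. In particular,

$$
E(\varphi-\psi)'Fh=0.
$$

Write $h=(1+t)\psi$, where the scalar function $t\ge0$ is positive only at points with $N(\psi)=\lambda\gamma$. At such points

$$
\varphi'F\psi\ \le\ \gamma N^*(F\psi)\ \le\ \gamma\lambda\,\frac{\psi'F\psi}{N(\psi)}\ =\ \psi'F\psi .
$$

Since $t\psi=h-\psi$ is square integrable, it follows that

$$
E(\varphi-\psi)'F\psi=-E\,t\,(\varphi-\psi)'F\psi\ \ge\ 0. \tag{4}
$$

This proves the first part of the following result.

PROPOSITION 1: Let $N$ be a norm, $F$ a p.d. matrix and $\gamma$ a feasible bound.

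(a) If $\lambda\ge c(N,F)$ and $\psi\in\Psi$ is clipped at level $\lambda\gamma$, then (4) holds for every $\varphi\in\Psi_N(\gamma)$.

(b) If $\lambda>c(N,F)$, then $\Psi$ contains an element clipped at level $\lambda\gamma$.

Inequality (4) has the form of a first order condition for the criterion $F$, although $F$ plays no part in the definition of $\psi$. Relaxing the bound therefore makes one estimator competitive for a whole set of criteria.

## 4. The largest gain from matrix weights

Let $N=\|\cdot\|_B$, let $\gamma$ be feasible, and write $\lambda=\cosh\tau$ with $\tau\ge0$.

We first check that (4) holds for $\psi=\psi_{\lambda\gamma}$ whenever $d(B,F)\le\tau$. If $\lambda=1$, then $F$ is proportional to $B$ and (4) is the variational inequality for a point of minimum norm in a convex set. If $\lambda>1$, Proposition 1(b) with $F=B$ provides a $\psi$ clipped at level $\lambda\gamma$. Part (a), applied with the bound $\lambda\gamma$, the factor one and $F=B$, shows that this $\psi$ satisfies the variational inequality on $\Psi_B(\lambda\gamma)$. Hence $\psi=\psi_{\lambda\gamma}$, and the claim follows from part (a) and (3).

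For $\varphi\in\Psi_B(\gamma)$, put $\delta_0=\psi_{\lambda\gamma}-\ell$ and $\delta_1=\varphi-\ell$. Since $F\ell$ is linear in $s$, (4) is equivalent to

$$
E\,\delta_0'F\delta_0\ \le\ E\,\delta_1'F\delta_0\qquad\text{whenever } d(B,F)\le\tau . \tag{5}
$$

By the Cauchy–Schwarz inequality,

$$
(E\,\delta_0'F\delta_0)^2\le E\,\delta_1'Q\delta_1\cdot E\,\delta_0'FQ^{-1}F\delta_0 .
$$

Multiplying by $E\,\delta_0'Q\delta_0$ and using (2) gives

$$
E\,\delta_0'Q\delta_0\le\cosh^2d(F,Q)\ E\,\delta_1'Q\delta_1 ,
$$

an inequality that is trivial if $\delta_0=0$.

It remains to move $F$ as far toward $Q$ as (5) permits. Let $d=d(B,Q)$, $M=B^{-1/2}QB^{-1/2}$ and $F=B^{1/2}M^tB^{1/2}$, where $t=\min\{1,\tau/d\}$ (take $t=1$ if $d=0$). Then $d(B,F)=td\le\tau$ and $d(F,Q)=(d-\tau)_+$. Finally, $E(\psi-\ell)'Q(\psi-\ell)=R_Q(\psi)-R_Q(\ell)$ for every $\psi\in\Psi$. We have obtained:

PROPOSITION 2: Let $B$ and $Q$ be p.d., let $\lambda\ge1$, and put

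$$
r=\cosh\bigl[(d(B,Q)-\operatorname{arcosh}\lambda)_+\bigr]. \tag{6}
$$

Then in every regular model and for every feasible $\gamma$,

$$
R_Q(\psi_{\lambda\gamma})-R_Q(\ell)\ \le\ r^2\,[\,m_B(Q,\gamma)-R_Q(\ell)\,].
$$

In particular, $R_Q(\psi_{\lambda\gamma})\le r^2\,m_B(Q,\gamma)$.

The factor does not depend on the dimension, the model or the level of the bound. Our main result is that it cannot be reduced, even if the Hampel–Krasker estimator is replaced by the best member of a much larger class.

PROPOSITION 3: Let $p\ge2$, let $B$ and $Q$ be p.d., let $1\le\lambda<\cosh d(B,Q)$, and define $r$ by (6). For every $\varepsilon>0$ there are a linear regression model with standard normal errors, whose regressor vector takes $p+1$ values, and a feasible bound $\gamma$, with the following properties.

(a) Every scalar-weighted $\psi\in\Psi_B(\lambda\gamma)$ satisfies $R_Q(\psi)\ge(r^2-\varepsilon)\,m_B(Q,\gamma)$.

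(b) For any $\psi^1,\dots,\psi^{p-1}\in\Psi_B(\lambda\gamma)$, scalar-weighted or not, there is a p.d. matrix $\tilde Q$ such that $B^{-1}\tilde Q$ has the same eigenvalues as $B^{-1}Q$ and

$$
\min_i R_{\tilde Q}(\psi^i)\ \ge\ (r^2-\varepsilon)\,m_B(\tilde Q,\gamma).
$$

Propositions 2 and 3(a) together give the frontier (1). Part (b) shows that in the worst case the gain also requires knowledge of $Q$. An investigator who reports $p-1$ different estimators, and lets each reader pick the best one, can guarantee no more than one who reports only the Hampel–Krasker estimator.

The example behind Proposition 3 has a simple interpretation. One coefficient, corresponding to a direction $e$ in the parameter space, is identified by ordinary observations and by rare observations of high leverage. The normalization $E\psi s'=I_p$ requires the contributions of the two groups to add up to $e$. The rare group contributes a vector $u$ at almost no cost in variance, but the sensitivity bound limits the length of $u$. The ordinary group must supply $e-u$, and the MSE is then about $\|e-u\|_Q^2$. A matrix weight can point $u$ in the direction that reduces this quantity fastest. A scalar weight can, in the limit, only point it along $e$.

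Some values of the worst-case ratio $r^2$ are given below. The last column is the factor $\lambda$ at which the ratio reaches one.

| $\kappa$ | $\lambda=1$ | $\lambda=1.1$ | $\lambda=1.25$ | $\lambda=2$ | $(1+\kappa)/(2\sqrt\kappa)$ |
|---|---|---|---|---|---|
| 2 | 1.125 | 1 | 1 | 1 | 1.061 |
| 4 | 1.563 | 1.064 | 1 | 1 | 1.250 |
| 10 | 3.025 | 1.590 | 1.225 | 1 | 1.739 |
| 100 | 25.50 | 10.80 | 6.760 | 2.330 | 5.050 |

For $\kappa>1$ the frontier has infinite slope at $\lambda=1$. A small concession in robustness therefore removes a large part of the possible gain.

## 5. Some extensions

First consider a sensitivity bound in an arbitrary norm. The relaxation that makes a single weight sufficient can again be found exactly.

PROPOSITION 4: Let $N$ be a norm on $\mathbb R^p$ and let $Q$ be p.d.

(a) If $\lambda>c(N,Q)$, then in every regular model and for every feasible $\gamma$ there is a $\psi\in\Psi$, clipped at level $\lambda\gamma$, with $R_Q(\psi)\le m_N(Q,\gamma)$.

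(b) If $1\le\lambda<c(N,Q)$, there are a Gaussian linear regression model, a feasible $\gamma$ and an $\varepsilon>0$ such that every scalar-weighted $\psi\in\Psi_N(\lambda\gamma)$ has $R_Q(\psi)\ge(1+\varepsilon)\,m_N(Q,\gamma)$.

(c) Partition $x$ into blocks $x_1,\dots,x_q$. If $N(x)=\max_j\|x_j\|_{B_j}/\gamma_j$ and $Q=\operatorname{Diag}[\alpha_jB_j]$, with $B_j$ p.d. and $\alpha_j,\gamma_j>0$, then

$$
c(N,Q)=\frac12\left[1+\left(\frac{\sum_j\alpha_j\gamma_j^2}{\min_j\alpha_j\gamma_j^2}\right)^{1/2}\right].
$$

With two blocks, part (c) is the setting of Peracchi's Proposition 7. If $\alpha_1\gamma_1^2=\alpha_2\gamma_2^2$, one weight can always match his two weights after both bounds are relaxed by 21 percent, but not always after they are relaxed by 20 percent. With $q$ balanced blocks the threshold is $(1+\sqrt q)/2$.

Next suppose that only one linear combination $\nu'\theta$ is of interest. Then $Q=\nu\nu'$ is singular and (6) gives no bound. A bound is available, however, for the information-standardized sensitivity, $B=J$. In this case feasibility requires $\gamma^2\ge p$.

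PROPOSITION 5: Let $B=J$, $D=\gamma^2-p>0$, $\lambda\ge1$ and $k=\lambda+\sqrt{\lambda^2-1}$. Let $\sigma$ be the root in $(0,1)$ of $(D+1)\sigma=2k^2(1-\sigma)^2$, and put

$$
G=1+\frac{D}{2k^2(2-\sigma)} .
$$

For $\lambda=1$ this equals $\bigl(\sqrt{D+1}+\sqrt{D+9}\bigr)^2/16$.

(a) In every regular model, $V(\psi_{\lambda\gamma})\preceq G\,V(\varphi)$ for all $\varphi\in\Psi_J(\gamma)$.

(b) Let $p\ge2$, $\lambda=1$ and $\varepsilon>0$. There is a logit model, considered at $\theta=0$, in which $\gamma$ is feasible and each $\psi\in\Psi_J(\lambda\gamma)$ satisfies

$$
\nu'V(\psi)\nu\ \ge\ (G-\varepsilon)\,\nu'V(\varphi)\nu \tag{7}
$$

for some $\nu\ne0$ and some $\varphi\in\Psi_J(\gamma)$. Moreover, a single pair $(\nu,\varphi)$ serves for all scalar-weighted $\psi$.

(c) For $p\ge2$ and $\lambda>1$, the first assertion of (b) holds with $G-\varepsilon$ replaced by $1+D/(4k^2)$, which is at least $G-1/4$.

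Thus the largest gain for a single coefficient is known exactly at equal sensitivity. It is about 4.3 when $p=10$ and $\gamma=1.5\sqrt p$. It grows like $\gamma^2/4$, so it is unbounded even with two parameters.

## 6. Final remarks

The two metrics alone determine how much matrix weights can gain. Formula (6) can therefore be evaluated before any estimator is computed. When it is close to one, the Hampel–Krasker estimator is nearly optimal whatever the model. When it is large, no refinement of the scalar weight can replace Peracchi's construction in all models.

Our lower bounds are worst-case statements. The designs are chosen to suit the metrics, and those of Proposition 3 contain rare points of very high leverage. In a given application the gain may be much smaller.

Two questions are left open. For a general norm we have found the point at which the gain vanishes, but not the whole frontier. In Proposition 5 the upper and lower bounds differ by up to $1/4$ when $\lambda>1$.

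## Appendix

PROOF OF PROPOSITION 1(b): Let $H$ be the finite dimensional subspace of $L^2$ formed by the functions $As-a$, and use the inner product $\langle f,g\rangle=Ef'Fg$. Fix $\varphi\in\Psi_N(\gamma)$. Since $FH=H$, a function $\psi\in L^2$ belongs to $\Psi$ if and only if $\psi-\varphi$ is orthogonal to $H$.

For $h\in H$ let $\bar h=h\min\{1,\lambda\gamma/N(h)\}$, and let $\Phi(h)$ be the orthogonal projection of $\bar h-\varphi$ onto $H$. The map $\Phi$ is continuous by dominated convergence. At points where $N(h)\ge\lambda\gamma$,

$$
(\bar h-\varphi)'Fh\ \ge\ \lambda\gamma\frac{h'Fh}{N(h)}-\gamma N^*(Fh)\ \ge\ \gamma\,[\lambda-c(N,F)]\,\frac{h'Fh}{N(h)}\ \ge\ K_1\|h\|
$$

for a constant $K_1>0$. At all other points $h$, $\bar h$ and $\varphi$ are bounded by constants that do not depend on $h$. Hence

$$
\langle\Phi(h),h\rangle\ge K_1E\|h\|-K_2 .
$$

Since $E\|h\|$ is a norm on $H$, the right hand side is positive on a sufficiently large sphere centered at the origin. By a standard corollary of Brouwer's theorem, a continuous vector field on a finite dimensional space that satisfies $\langle\Phi(h),h\rangle\ge0$ on such a sphere has a zero [Evans (1998, Section 9.1)]. At this zero, $\bar h\in\Psi$. ∎

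Propositions 3 and 4(b) use the following construction.

LEMMA: Fix $p\ge2$, a norm $N$, a vector $e\ne0$, and numbers $\rho>0$ and $\lambda\ge1$. For all large $n$ there are a Gaussian linear regression model with $p+1$ design points, a bound $\gamma_n$, and a map $v_n:\Psi\to\mathbb R^p$ such that:

(i) For each $u$ with $N(u)\le\rho$ there is a $\varphi_n\in\Psi_N(\gamma_n)$ with $V(\varphi_n)=(e-u)(e-u)'+o(1)$, uniformly in $u$.

(ii) Each $\psi\in\Psi_N(\lambda\gamma_n)$ satisfies $V(\psi)\succeq v_n(\psi)v_n(\psi)'$ and $N(e-v_n(\psi))\le\lambda\rho$.

(iii) For each p.d. $Q$, uniformly over scalar-weighted $\psi\in\Psi_N(\lambda\gamma_n)$,

$$
R_Q(\psi)^{1/2}\ \ge\ [1-\lambda\rho/N(e)]\,\|e\|_Q-o(1).
$$

PROOF: After a linear reparameterization we may take $e=e_1$. Let $y=x'\theta+\xi$, where $\xi$ is standard normal and independent of $x$, so that $s=\xi x$. Put $\mu=E|\xi|$ and $\gamma_n=n\rho$. The design is as follows.

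| Event | Value of $x$ | Probability |
|---|---|---|
| $L$ | $(n^2/\mu)\,e_1$ | $n^{-3}$ |
| $S_j$, $j=2,\dots,p$ | $(n^6/\mu)\,e_j$ | $n^{-6}$ |
| $C$ | $e_1$ | $\pi_n=1-n^{-3}-(p-1)n^{-6}$ |

(i) Let $g_n(\xi)$ be $\xi$ censored at $\pm\sqrt n$ and rescaled so that $E\,\xi g_n(\xi)=1$. Then $Eg_n^2\to1$ and $\sup|g_n|=O(\sqrt n)$. Define

$$
\varphi_n=\pi_n^{-1}g_n(\xi)\,(e-u)\,1_C+\operatorname{sign}(\xi)\Bigl[n\,u\,1_L+\sum_{j\ge2}e_j1_{S_j}\Bigr].
$$

This function is odd in $\xi$, so its mean is zero. Also

$$
E\varphi_ns'=(e-u)e_1'+ue_1'+\sum_{j\ge2}e_je_j'=I_p .
$$

For large $n$ we have $N(\varphi_n)\le n\rho$ for all admissible $u$. Finally,

$$
V(\varphi_n)=\pi_n^{-1}Eg_n^2\,(e-u)(e-u)'+n^{-1}uu'+n^{-6}\sum_{j\ge2}e_je_j' .
$$

(ii) Put $v_n(\psi)=E[\psi\xi;C]$. The variance inequality follows from the Cauchy–Schwarz inequality. The first column of $E\psi s'=I_p$ reads

$$
e-v_n(\psi)=(n^2/\mu)\,E[\psi\xi;L],
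$$

and the $N$-norm of the right hand side is at most $(n^2/\mu)(\lambda n\rho)\,\mu n^{-3}=\lambda\rho$.

(iii) Below, $K$ denotes constants that depend on neither $n$ nor $\psi$. Fix $j\ge2$ and note that $|\psi_j|\le Kn$. On $C\cup L$ we have $\psi_j=w\,(A_{j1}s_1-a_j)$. Hence there are $\alpha,\beta$ with $\alpha^2+\beta^2=1$ such that $\psi_j\,(\alpha s_1+\beta)\ge0$ on $C\cup L$.

Since $s_1$ vanishes outside $C\cup L$, the normalization gives $E[\psi_js_1;C\cup L]=0$. Since $E\psi_j=0$ and the complement of $C\cup L$ has probability $(p-1)n^{-6}$, we also have $|E[\psi_j;C\cup L]|\le Kn^{-5}$. Therefore

$$
E\bigl[\,|\psi_j|\,|\alpha\xi+\beta|\,;C\bigr]\ \le\ E[\psi_j(\alpha s_1+\beta);C\cup L]\ \le\ Kn^{-5}.
$$

Next, $\Pr(|\alpha\xi+\beta|\le t)\le Kt$ for $0<t\le1/4$, uniformly in $(\alpha,\beta)$. If $|\alpha|\ge1/2$, this holds because $\alpha\xi+\beta$ has a uniformly bounded density. If $0<|\alpha|<1/2$, then $|\beta|>3/4$, and the density on $[-1/4,1/4]$ is at most $|\alpha|^{-1}\exp[-1/(8\alpha^2)]$, which is also bounded. If $\alpha=0$ the probability is zero.

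Splitting $C$ according to whether $|\alpha\xi+\beta|$ exceeds $n^{-3}$ now gives $E[|\psi_j|;C]\le Kn^{-2}$. The $j$-th component of $v_n(\psi)$ thus satisfies

$$
v_n(\psi)_j^2\ \le\ E[\psi_j^2;C]\ \le\ K/n .
$$

It follows that $v_n(\psi)=t_ne+o(1)$ uniformly, for some scalar $t_n$ depending on $\psi$. By (ii), $t_n\ge1-\lambda\rho/N(e)-o(1)$ and $R_Q(\psi)^{1/2}\ge\|v_n(\psi)\|_Q$, which proves (iii). ∎

PROOF OF PROPOSITION 3: The sets $\Psi_B(\lambda\gamma)$ increase with $\lambda$, and $r$ is continuous in $\lambda$, so it is enough to treat $\lambda>1$. After reparameterizing and rescaling $Q$, we may assume that $B=I_p$ and that $Q$ is diagonal with $Q_{11}=\kappa$ and $Q_{22}=1$. Put $k=\lambda+\sqrt{\lambda^2-1}$, so that $1<k<\sqrt\kappa$. Define

$$
e=(1,k,0,\dots,0)',\qquad f=(k,1,0,\dots,0)',
$$

$$
u=\frac{\kappa-k^2}{k(\kappa-1)}\,f,\qquad v=\frac{\kappa(k^2-1)}{k(\kappa-1)}\,Q^{-1}f .
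$$

Direct calculation gives $u+v=e$, $f'e=2k$, and

$$
\|e\|\,\|f\|=1+k^2=2k\lambda,\qquad \|e\|_Q\,\|f\|_{Q^{-1}}=\frac{\kappa+k^2}{\sqrt\kappa}=2kr .
$$

Because $u$ and $v$ are positive multiples of $f$ and $Q^{-1}f$, we have $f'e=\|f\|\,\|u\|+\|f\|_{Q^{-1}}\|v\|_Q$. Dividing by $2k$ and rearranging,

$$
\bigl(1-\lambda\|u\|/\|e\|\bigr)\,\|e\|_Q=r\,\|v\|_Q>0. \tag{8}
$$

Apply the Lemma with $\rho=\|u\|$. By (i), $m_B(Q,\gamma_n)\le\|v\|_Q^2+o(1)$. By (iii) and (8), every scalar-weighted $\psi\in\Psi_B(\lambda\gamma_n)$ has $R_Q(\psi)\ge r^2\|v\|_Q^2-o(1)$. This proves (a) for all large $n$.

For (b), put $v^i=v_n(\psi^i)$. Choose a unit vector $\nu$ orthogonal to $e,v^1,\dots,v^{p-2}$, with its sign such that $\nu'v^{p-1}\ge0$. Write

$$
Qe=\frac{\|e\|_Q^2}{\|e\|^2}\,e+z,\qquad z'e=0 .
$$

Let $T$ be an orthogonal matrix with $Te=e$ and $Tz=\|z\|\nu$, and put $\tilde Q=TQT'$. Then $\|e\|_{\tilde Q}=\|e\|_Q$, and by (ii),

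$$
\|e\|_Q\,\|v^i\|_{\tilde Q}\ \ge\ (\tilde Qe)'v^i\ \ge\ \frac{\|e\|_Q^2}{\|e\|^2}\,e'v^i\ \ge\ \|e\|_Q^2\,\bigl(1-\lambda\rho/\|e\|\bigr).
$$

By (ii) and (8), $R_{\tilde Q}(\psi^i)\ge r^2\|v\|_Q^2$ for every $i$. On the other hand, (i) applied to $Tu$ gives

$$
m_B(\tilde Q,\gamma_n)\le\|Tv\|_{\tilde Q}^2+o(1)=\|v\|_Q^2+o(1),
$$

uniformly in $T$. This proves (b) for all large $n$. ∎

PROOF OF PROPOSITION 4: (a) By Proposition 1 with $F=Q$, there is a $\psi$ clipped at level $\lambda\gamma$ such that $E\psi'Q\psi\le E\varphi'Q\psi$ for all $\varphi\in\Psi_N(\gamma)$. The Cauchy–Schwarz inequality gives $R_Q(\psi)\le R_Q(\varphi)$.

(b) Here $p\ge2$, since $c(N,Q)=1$ when $p=1$. Choose $e$ with $N(e)N^*(Qe)>\lambda\,e'Qe$, and $u_0$ with $N(u_0)=1$ and $u_0'Qe=N^*(Qe)$. For small $\rho>0$,

$$
\|e-\rho u_0\|_Q=\Bigl[1-\rho\,\frac{N^*(Qe)}{e'Qe}\Bigr]\|e\|_Q+O(\rho^2)\ <\ \Bigl[1-\frac{\lambda\rho}{N(e)}\Bigr]\|e\|_Q .
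$$

Fix such a $\rho$, and apply parts (i) and (iii) of the Lemma with $u=\rho u_0$ and $n$ large.

(c) Put $c_j=\alpha_j\gamma_j^2$ and $z_j=\sqrt{\alpha_j}\,\|x_j\|_{B_j}$. Then

$$
N(x)=\max_i z_i/\sqrt{c_i},\qquad N^*(Qx)=\sum_j\sqrt{c_j}\,z_j,\qquad x'Qx=\|z\|^2 .
$$

For fixed $i$, let $f=e_i/\sqrt{c_i}$ and $g=(\sqrt{c_1},\dots,\sqrt{c_q})'$ in $\mathbb R^q$. The maximum of $(f'z)(g'z)/\|z\|^2$ is the largest eigenvalue of $(fg'+gf')/2$, namely

$$
\frac{f'g+\|f\|\,\|g\|}{2}=\frac12\Bigl[1+\bigl(\textstyle\sum_jc_j/c_i\bigr)^{1/2}\Bigr].
$$

It is attained at the non-negative vector $z=f/\|f\|+g/\|g\|$. Maximizing over $i$ completes the proof. ∎

PROOF OF PROPOSITION 5: Put $g=2k^2(2-\sigma)$, so that $G=1+D/g$. The closed form for $\lambda=1$ follows by solving the quadratic equation for $\sigma$. That equation also gives $D+1+g=2k^2/\sigma$. Comparing coefficients, we obtain for all real $a_0,a_1$

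$$
g\,\bigl[1+a_0^2-G(1+a_1^2)\bigr]=\bigl[4k^2a_0(a_0-a_1)+a_1^2-D\bigr]-\frac{2k^2}{\sigma}(\sigma a_0-a_1)^2. \tag{9}
$$

(a) Take $J=I_p$, so that $\ell=s$, and fix a unit vector $\nu$. With $\delta_0$ and $\delta_1$ as in Section 4, let $a_i$ and $b_i$ be the $L^2$ norms of the components of $\delta_i$ along $\nu$ and orthogonal to $\nu$. Then

$$
\nu'V(\psi_{\lambda\gamma})\nu=1+a_0^2,\qquad \nu'V(\varphi)\nu=1+a_1^2,\qquad a_1^2+b_1^2=E\|\varphi\|^2-p\le D .
$$

The matrix $F=I_p+(k^2-1)\nu\nu'$ has $d(I_p,F)=\ln k=\operatorname{arcosh}\lambda$. By (5) and the Cauchy–Schwarz inequality, $k^2a_0^2+b_0^2\le k^2a_0a_1+b_0b_1$. Hence

$$
4k^2a_0(a_0-a_1)\le4b_0(b_1-b_0)\le b_1^2\le D-a_1^2 .
$$

The right hand side of (9) is therefore non-positive, which proves (a).

*The model for (b) and (c).* Let $e$ be a unit vector, and choose orthonormal coordinates with $e=e_1$. Let $v$ be a vector not parallel to $e$ with $\|v\|^2=D$, and let $t>0$. Put

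$$
U=\frac{te-v}{\sqrt{1+t^2}},\qquad W=\frac{e+tv}{\sqrt{1+t^2}} .
$$

These vectors are non-zero and $\|U\|^2+\|W\|^2=1+D$. We may therefore let the regressor be constant on each of the events $L,C,S_2,\dots,S_p$, with probabilities

$$
\Pr(L)=\|U\|^2/\gamma^2,\qquad \Pr(C)=\|W\|^2/\gamma^2,\qquad \Pr(S_j)=1/\gamma^2 .
$$

In the logit model at $\theta=0$ the score is $s=\xi x/2$, where $\xi=2y-1$ is a random sign independent of $x$. For each of the above events $S$, put $\chi_S=\xi1_S/\sqrt{\Pr(S)}$. These functions are orthonormal and have mean zero. Choose the design points so that

$$
s_1=\frac{t\chi_L+\chi_C}{\sqrt{1+t^2}},\qquad s_j=\chi_{S_j}\quad(j\ge2),
$$

and put $\zeta=(t\chi_C-\chi_L)/\sqrt{1+t^2}$. Then $s_1,\dots,s_p,\zeta$ are orthonormal, and $J=I_p$.

The function $\varphi=s+v\zeta$ belongs to $\Psi$. It equals $U\chi_L$ on $L$, $W\chi_C$ on $C$ and $e_j\chi_{S_j}$ on $S_j$, so $\|\varphi\|=\gamma$ everywhere. Its variance is $I_p+vv'$. With $T=2ee'-I_p$, the function $\tilde\varphi=s+Tv\,\zeta$ likewise belongs to $\Psi_J(\gamma)$ and has variance $I_p+Tvv'T$.

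Now let $\psi\in\Psi_J(\lambda\gamma)$ and put $z=E\psi\zeta$. By Bessel's inequality, $V(\psi)\succeq I_p+zz'$. Since $\chi_L=(ts_1-\zeta)/\sqrt{1+t^2}$,

$$
\frac{\|te-z\|}{\sqrt{1+t^2}}=\|E\psi\chi_L\|\le\lambda\gamma\sqrt{\Pr(L)}=\lambda\|U\| .
$$

Therefore

$$
e'z\ \ge\ \beta_t:=t-\lambda\|te-v\| .
$$

Let $\nu$ be a unit vector with $\nu'e\ge0$, and suppose that $\beta_t\ge0$. The average of $\nu'z$ and $(T\nu)'z$ is $(\nu'e)(e'z)$, so one of them is at least $(\nu'e)\beta_t$. For one of the pairs $(\nu,\varphi)$ and $(T\nu,\tilde\varphi)$, the ratio of the two variances in (7) is thus at least

$$
\frac{1+(\nu'e)^2\beta_t^2}{1+(\nu'v)^2}. \tag{10}
$$

It remains to choose $e$, $v$ and $t$. Let $\nu$ and $\omega$ be orthonormal vectors.

(b) Here $k=1$. Put $a_0=\sqrt D/(2-\sigma)$, $a_1=\sigma a_0$ and $b=(D-a_1^2)^{1/2}>0$. Since $D=(2a_0-a_1)^2$, we have $b^2=4a_0(a_0-a_1)$, and (9) gives $1+a_0^2=G(1+a_1^2)$. Take

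$$
v=a_1\nu+b\,\omega,\qquad v_0=a_0\nu+(b/2)\,\omega,\qquad e=v_0/\|v_0\| .
$$

The vector $v-v_0$ is non-zero and orthogonal to $v_0$. Hence $v$ is not parallel to $e$, and $e'v=\|v_0\|$. As $t\to\infty$ we have $\beta_t\to e'v>0$, so $(\nu'e)\beta_t\to a_0$ and (10) tends to $G$. This proves (7).

For the last assertion, note that $1=E\psi_js_j\le\gamma E|s_j|=1$ for $j\ge2$. Equality forces $\psi=s$ on each $S_j$, and so $E[\psi;C\cup L]=0$. If $\psi$ is scalar-weighted and $j\ge2$, then $\psi_j=w\,(\alpha s_1+\beta)$ on $C\cup L$ for some constants $\alpha,\beta$, and

$$
E[w(\alpha s_1+\beta)^2;C\cup L]=\alpha E\psi_js_1+\beta E[\psi_j;C\cup L]=0 .
$$

Thus $\psi_j=0$ on $C\cup L$, the vector $z$ is parallel to $e$, and the pair $(\nu,\varphi)$ always serves.

(c) Take $v=\sqrt D\,\omega$ and $e=(\nu+k\omega)/\sqrt{1+k^2}$. The distance from $v$ to the line through $e$ is $h=\sqrt{D/(1+k^2)}$, and $e'v=kh$. At $t=kh+h/\sqrt{\lambda^2-1}$ we obtain

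$$
\beta_t=h\bigl(k-\sqrt{\lambda^2-1}\bigr)=\lambda h,\qquad (\nu'e)\beta_t=\frac{\lambda\sqrt D}{1+k^2}=\frac{\sqrt D}{2k}.
$$

Since $\nu'v=0$, the ratio (10) equals $1+D/(4k^2)$. Finally, $D\sigma\le2k^2(1-\sigma)^2$ implies

$$
G-1-\frac D{4k^2}=\frac{D\sigma}{4k^2(2-\sigma)}\le\frac{(1-\sigma)^2}{2(2-\sigma)}\le\frac14 .\qquad∎
$$

## Footnotes

[1] All results concern first order asymptotic variances and sensitivities at a fixed parameter value. Conditions under which a family of IFs is realized by a one-step estimator are given by Rieder (1994, Chapter 6) and Kohl, Ruckdeschel and Rieder (2010). An IF that satisfies a bound almost surely can be modified on a null set so as to satisfy it everywhere.
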